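# Two Decay Rates Make Satisfiability in State Space Models Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study where the satisfiability problem ssmSAT for time-invariant State Space Models (SSM) becomes undecidable. The known undecidability proof uses three layers, unbounded counters and non-linear processing between layers. We show that none of these is needed: there is a fixed SSM with one contracting linear layer of dimension two whose set of output values is undecidable. Our main result covers every gate matrix with bounded powers whose eigenvalues are real or complex binary floating-point numbers. Unless the gate decays at a single rate, ssmSAT is undecidable for one-layer models that use it on each channel. Any two distinct real rates suffice, and so does one complex mode whose angle is not a multiple of 45°. For models with linear output and accumulators we obtain an exact dichotomy: the problem is PSPACE-complete for a single rate and undecidable otherwise. With two layers, one rate already gives undecidability.

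## 1 Introduction

State Space Models (SSM) process a sequence with a linear recurrence. In time-invariant architectures such as S4D [11], LRU [17] and RetNet [21], the gate of this recurrence is a constant matrix, whose eigenvalues determine how fast the past is forgotten. Such models look like good candidates for formal verification, since a layer is just a bank of linear filters followed by a feedforward network.

Alsmann and Lange [2] introduced the basic verification problem ssmSAT, which asks whether a given SSM accepts some word. They proved it undecidable under exact arithmetic, even for time-invariant diagonal gates. Their reduction stores the counters of a Minsky machine in coordinates that never decay, checks each step with a ReLU network, and collects errors in a third layer. This leaves room for the hope that shallow models, or models whose memory fades, can be verified for inputs of all lengths.

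In this paper, we show that this hope fails for essentially every gate that can be stored in floating point. Undecidability arises in a single layer as soon as the gate has two different decay rates, whatever they are. Neither input-dependent gating nor depth is required. For linear models with accumulators, we prove that having a single rate is exactly the condition for decidability.

**Related Work.** The closest result is the theorem of [2] just described. The expressiveness of the same models is studied in [3]. Undecidability is also known for transformer encoders [20] and non-linear recurrent networks [6].

With input-dependent gates, two dimensions classically suffice to encode Post's correspondence problem (see Dube [8]). That encoding needs different letters to contract by different amounts. For a constant matrix, Fijalkow et al. [10] prove reachability undecidable when inputs range over a finite union of affine subspaces. Our input sets are finite and our matrix is fixed in advance.

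The coordinates of a diagonal layer are discounted sums. Our upper bound extends the remainder technique of Boker, Henzinger and Otop [5] for a single discount factor. Some problems with several factors are decidable, including separate thresholds for each sum [7] and the comparison of two automata with one integral factor each [4].

We also use ideas from decision problems in arithmetic. Elgot and Rabin [9] obtained undecidability from the doubling of positions, and Pheidas [19] from shifts of digit strings by a variable distance. Arithmetic in two independent bases is undecidable [22], and Hieronymi and Schulz [13] store arbitrary finite sequences in the digits of a single power. These two-base results use quantifier alternation. Satisfiability offers only existential quantification, and existential Büchi arithmetic in two coprime bases is decidable [16]. Our main technical step is to certify a variable shift existentially.

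## 2 Preliminaries

**Notation.** Let $\mathbb D=\mathbb Z[\mathrm i,\frac12]$. This ring contains every real or complex binary floating-point number. The coefficient $P_j$ of $X^j$ in a polynomial $P$ is its *digit* at *position* $j$. A *marker* is a monomial $X^j$. For a word $u=u_0\cdots u_{n-1}$ of integers we put $u(X)=\sum_j u_jX^j$. We write $A\oplus B$ for the block diagonal matrix, and $[\varphi]\in\{0,1\}$ for the truth value of $\varphi$.

**State Space Models.** We use the time-invariant models of [2], with rational parameters in binary and exact arithmetic. A one-layer SSM over $\Sigma$ has a gate matrix $A$, an initial state $\mathbf h_0$ and an increment $\mathbf e(\sigma)$ for each letter $\sigma$. Reading $\sigma$ changes the state $\mathbf h$ to $A\mathbf h+\mathbf e(\sigma)$. We number letters from the end of the word, so the final state on $\sigma_{n-1}\cdots\sigma_0$ is

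$$\mathbf h=A^n\mathbf h_0+\sum_{j<n}A^j\mathbf e(\sigma_j).\tag{1}$$

The word is accepted if a given feedforward ReLU network (FNN), applied to $\mathbf h$ and the embedding of $\sigma_0$, outputs $1$. In a deeper SSM, the FNN of each layer is applied to the state and the input at every position, and its output is the input of the next layer. For a class $\mathfrak S$ of SSM, $\mathrm{ssmSAT}[\mathfrak S]$ asks whether a given member accepts some non-empty word.

A *test* is an inequality $f(\mathbf h)\le0$, where $f$ is a rational linear combination of rational affine functions and their absolute values. An FNN can check any finite conjunction of tests by computing $\mathit{relu}(1-\sum_j\mathit{relu}(f_j))$. We call a one-layer SSM *linear* if its acceptance condition is a system of linear equations in $\mathbf h$. This is a special case, since $f=0$ is the test $|f|\le0$.

**Gates.** Fix a rational square matrix $A$. The class $\mathfrak S(A)$ consists of the one-layer SSM with gate $A\oplus\dots\oplus A$. Each copy of $A$ is a *channel*. The number of channels, the alphabet and all other weights belong to the input. The subclass of linear SSM is $\mathfrak S_{\rm lin}(A)$. Passing from $A$ to $A\oplus1$ adds *accumulators*, which are coordinates with gate $1$.

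An eigenvalue $\lambda$ is *decaying* if $0<|\lambda|<1$. We call $A$

- *dyadic* if its powers are bounded and its eigenvalues lie in $\mathbb D$;
- *single-rate* if some power $A^k$, $k\ge 1$, is diagonalisable with all eigenvalues in $\{0,\rho,1\}$, for a rational *rate* $\rho\in(0,1)$.

For example, $\mathrm{diag}(\frac34,-\frac34,0,1)$ is single-rate. The RetNet gate $\mathrm{diag}(\frac{31}{32},\frac{63}{64})$ is not, and neither is a real block with eigenvalues $(2\pm\mathrm i)/4$.

**Queue Machines.** A queue machine has states $0,\dots,k-1$, symbols $1,\dots,g$ and a transition function $\delta$. In state $z$ it removes the first symbol $a$ of its queue. If $\delta(z,a)=(z',u)$, it then enters $z'$ and appends $u$, where $|u|\le2$. We require $\delta(0,a)=(0,\varepsilon)$. The machine accepts a non-empty word $x$ if it reaches state $0$ from state $1$ with queue $x$. Clockwise Turing machines are of this form and simulate ordinary ones, which gives the following.

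**Theorem 1 ([15]).** *There is a queue machine whose set of accepted words is undecidable.*

**Computation Histories.** Let $M$ be a deterministic Turing machine started on a blank one-sided tape. Number its states, its tape symbols and a separator $\#$ as $1,\dots,g$. We read a pair of equally long words as a word of pairs.

**Lemma 2.** *One can construct in polynomial time a finite automaton for a language $R_M$ over $\{0,\dots,g\}^2\setminus\{(0,0)\}$ with these properties.*

*(a) If $R_M$ contains a word whose second component is a prefix of its first, after deleting all zeros from both, then $M$ halts.*

*(b) If $M$ halts using at most $s-2$ cells, then $(u0^s,0^su)\in R_M$ for some $u\in\{1,\dots,g\}^*$ with $|u|\ge s$.*

*Proof.* Let $R_M$ consist of the words

$$(\#c'_0,\,0\cdots0)\,(\#c'_1,\,\#c_1)\cdots(\#c'_k,\,\#c_k)\,(0\cdots0,\,\#c_{k+1}).$$

Here $c'_0$ is an initial configuration padded with blanks, $c'_j$ is the successor of $c_j$ and has the same length for $1\le j\le k$, and $c_{k+1}$ contains the halting state. These conditions are local. The hypothesis of (a) gives $c_{j+1}=c'_j$ for $j<k$ and makes $c_{k+1}$ a prefix of $c'_k$, so $M$ halts. For (b), let $u$ list the halting run in blocks of length $s$. ∎

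A pair $(U,V)$ of polynomials *carries* a word of $R_M$ if deleting all pairs $(0,0)$ from $(U_0,V_0)(U_1,V_1)\cdots$ leaves such a word.

**Lemma 3.** *Let $0<|\nu|\le1/(2g+8)$, and let $P,Q$ have digits in $\{0,\dots,g\}$. If $|P(\nu)-Q(\nu)|\le4|\nu|^n$, then $P$ and $Q$ agree below position $n$.*

*Proof.* A first difference at $j<n$ gives $|P(\nu)-Q(\nu)|\ge|\nu|^j\big(1-\frac{g|\nu|}{1-|\nu|}\big)\ge\frac12|\nu|^{n-1}>4|\nu|^n$. ∎

## 3 Overview

Table 1 summarises the classification.

**Table 1.** Satisfiability for one layer, where $A$ is a dyadic gate with a decaying eigenvalue.

| gate $A$ | linear output, $\mathfrak S_{\rm lin}(A\oplus1)$ | FNN output, $\mathfrak S(A)$ |
|---|---|---|
| not single-rate | undecidable (Thm. 11) | undecidable (Thm. 11) |
| single rate $\rho$, $1/\rho\in\mathbb N$ | PSPACE-complete (Cor. 16) | PSPACE-complete (Thms. 14, 15) |
| single rate $\rho$, $1/\rho\notin\mathbb N$ | PSPACE-complete (Cor. 16) | open, at least as hard as target discounted sum (Thm. 17) |

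Section 4 begins with a two-dimensional model, in which the rates $\lambda$ and $\lambda^2$ act as the two ends of a queue (Theorem 4). For a general gate, we make the SSM verify that one part of its input is a shifted copy of another. By Lemma 2, this suffices to check a computation.

The difficult case is that of multiplicatively independent eigenvalues. Suitable powers $\alpha,\beta$ of them have the same denominator. We hide a computation history in the digits of $\alpha^a-\beta^a$ by choosing the exponent $a$. We then express the error of a claimed shift through a number of bounded size that is divisible by a large power of two. Such a number must be zero. The section ends with extensions to non-dyadic rates (Theorem 12) and to two layers with one rate (Theorem 13).

Section 5 treats single-rate gates, for which the decaying coordinates can be checked by a finite automaton.

## 4 Undecidability

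We start with the gate $\mathrm{diag}(\lambda,\lambda^2)$. Gates of this shape arise from the first two modes of the real S4D initialisation [11].

**Theorem 4.** *There is a constant $q_0$ such that, for every rational $\lambda\in(0,1)$ with reduced denominator at least $q_0$, there is a fixed layer with gate $\mathrm{diag}(\lambda,\lambda^2)$ and $\mathbf h_0=\mathbf 0$ for which the following is undecidable: given $t\in\mathbb Q$, does some word have a final state with $h_1+h_2=t$?*

*Proof.* Take the queue machine of Theorem 1. Add a blank symbol $0$, pad every appended word with blanks to length two, and set $\delta(z,0)=(z,00)$. For an input $x$ of length $r$ let $I=X^rx(X)$.

Given a sequence of pairs $(z_j,a_j)$, write $\delta(z_j,a_j)=(z'_j,\,o_{2j+1}o_{2j+2})$, and put $z'_{-1}=1$ and $o_0=0$. The conditions

$$z_j=z'_{j-1},\qquad a_j=I_j+o_j\qquad(j\ge0)\tag{2}$$

determine the sequence recursively. We get $a_j=0$ for $j<r$, hence $o_j=0$ for $j\le2r$ and $a_r\cdots a_{2r}=x0$. By induction, before step $j\ge r$ the queue is $a_j\cdots a_{2j}$ with blanks deleted. So $x$ is accepted iff the solution of (2) is eventually $(0,0)$.

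The letters of the SSM are the pairs $(z,a)$. Let $B=2g+1$ and $q_0=Bk$. If $\delta(z,a)=(z',bc)$, define

$$\mathbf e(z,a)=\big(a+Bz-\lambda Bz',\;-\lambda b-\lambda^2c\big).$$

Let $t=B+I(\lambda)$. Extend any word $\sigma_{n-1}\cdots\sigma_0$, where $\sigma_j=(z_j,a_j)$, by $\sigma_j=(0,0)$ for $j\ge n$. By (1), $h_1+h_2-t=F(\lambda)$ for the polynomial with digits

$$F_j=(a_j-I_j-o_j)+B(z_j-z'_{j-1}).$$

The first bracket has absolute value less than $B$. Hence $|F_j|<q_0$, and $F_j=0$ iff both brackets vanish. The denominator of a rational root divides the leading coefficient, so $F(\lambda)=0$ iff $F=0$. This holds iff the extended word satisfies (2). Thus $t$ is attained iff $x$ is accepted. ∎

For arbitrary gates we need a more flexible way to construct models. A *track* is a polynomial over $\mathbb Z[\mathrm i]$. We write a tuple of tracks as the word of its digit tuples, with any number of trailing zeros. A *track system over $A$* consists of

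- a *regular condition*, given by a finite automaton over a finite set of digit tuples that ignores trailing zeros;
- finitely many linear equations and tests on the real and imaginary parts of values $P(\lambda)$, where $P$ is a track and $\lambda\in\mathbb Q(\mathrm i)$ is an eigenvalue of $A$.

If $\lambda$ has a Jordan block of size at least two, derivatives $P'(\lambda)$ may occur as well.

**Lemma 5.** *Let $A$ have a decaying eigenvalue in $\mathbb Q(\mathrm i)$. Solvability of track systems over $A$ reduces in polynomial time to $\mathrm{ssmSAT}[\mathfrak S(A)]$, and to $\mathrm{ssmSAT}[\mathfrak S_{\rm lin}(A)]$ if there are no tests.*

*Proof.* We may assume that the automaton has one initial state $z_0$ and one final state $z_f$. The letters of the SSM are its transitions, so every word determines a tuple of tracks. We treat two channels as one channel with a complex state.

Let $\mathbf v$ be an eigenvector for $\lambda$ over $\mathbb Q(\mathrm i)$. If each letter adds $\mathbf v$ times its digit of $P$, the final state is $P(\lambda)\mathbf v$. If we use a vector $\mathbf v'$ with $A\mathbf v'=\lambda\mathbf v'+\mathbf v$ instead, the final state is $P(\lambda)\mathbf v'+P'(\lambda)\mathbf v$. All required values are therefore linear functions of the final state.

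It remains to check that $\sigma_0,\dots,\sigma_{n-1}$ is an accepting run. Let $\lambda$ be decaying, with eigenvector $\mathbf v$. For each automaton state $z$ use a complex channel with initial state $[z=z_f]\mathbf v$ and increments

$$\big([\mathrm{source}(\sigma)=z]-\lambda\,[\mathrm{target}(\sigma)=z]\big)\mathbf v .$$

Require its final state to be $[z=z_0]\mathbf v$. This says that $\lambda$ is a root of the polynomial with digits $[\mathrm{source}(\sigma_j)=z]-[\mathrm{target}(\sigma_{j-1})=z]$ for $0\le j\le n$, where $\mathrm{target}(\sigma_{-1})=z_0$ and $\mathrm{source}(\sigma_n)=z_f$. These digits lie in $\{-1,0,1\}$, and $\lambda\notin\mathbb Z[\mathrm i]$ is not an algebraic integer. So the requirement holds iff all digits vanish. Over all $z$, this says exactly that the transitions form an accepting run. ∎

Being a marker, the order of markers, and being supported between two markers are regular conditions. We may also evaluate tracks at a power $\lambda^k$, by storing $P(X^k)$ in place of $P$. This preserves regularity and the value at $1$, and the derivative becomes $k\lambda^{k-1}P'(\lambda^k)$. Groups of tracks with separate regular conditions may use different exponents $k$.

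**Lemma 6.** *Let $\lambda,\mu\in\mathbb Q(\mathrm i)$ be multiplicatively dependent decaying eigenvalues of $A$ such that $\lambda/\mu$ is not a root of unity. Then $\mathrm{ssmSAT}[\mathfrak S_{\rm lin}(A)]$ is undecidable.*

*Proof.* The hypotheses give $\lambda^f=\mu^e=:\nu$ with positive integers $e\ne f$, say $e<f$. Given $M$, multiply $e$ and $f$ by a common factor so that $|\nu|\le1/(2g+8)$. Require that $(U,V)$ carries a word of $R_M$, that both tracks are supported on multiples of $ef$, and that $U(\mu)=V(\lambda)$.

In a solution, write $U=\tilde U(X^e)$ and $V=\tilde V(X^f)$. Then $\tilde U(\nu)=\tilde V(\nu)$, so $\tilde U=\tilde V$ by Lemma 3. Hence $M$ halts by Lemma 2(a).

Conversely, let $M$ halt, and take $u,s$ from Lemma 2(b). Choose positive rationals $x_0<\dots<x_{s-1}<\frac fex_0$, and continue with $x_{j+s}=\frac fex_j$. Scale this increasing sequence so that its first $|u|+s$ terms are multiples of $ef$. Place letter $j$ of $(u0^s,0^su)$ at position $x_j$. The equation holds because $\mu^{x_j}=\lambda^{x_{j+s}}$. ∎

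For independent eigenvalues we use divisibility. Let $\operatorname{val}$ be the 2-adic valuation on $\mathbb Q(\mathrm i)$, with $\operatorname{val}(1+\mathrm i)=\frac12$. Let $\mathcal O$ be the ring of elements of non-negative valuation. These are the elements whose real and imaginary parts have odd denominators, so $\mathcal O\cap\mathbb D=\mathbb Z[\mathrm i]$. In particular, a decaying eigenvalue in $\mathbb D$ has negative valuation.

Given $M$, fix a power of two $G\ge\max(8,g+1)$. A *base* is a number $\beta=r/q$ such that

$$q\ge G\text{ is a power of two},\qquad r\in\mathbb Z[\mathrm i],\qquad r\equiv1\pmod G,\qquad|\beta|\le\tfrac12 .$$

Every decaying eigenvalue in $\mathbb D$ has a power that is a base, and powers of bases are bases.

Let $\Delta=\{x+\mathrm iy:x,y\in\{0,\dots,q-1\}\}$. This is a complete residue system modulo $q$, both for $\mathbb Z[\mathrm i]$ and for $\mathcal O$. Since $r$ is a unit of $\mathcal O$, every $x\in\mathcal O$ has unique digits $d_j(x)\in\Delta$ with

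$$x\equiv\sum_{j<n}d_j(x)\,\beta^{-j}\pmod{q^n}\qquad\text{for all }n.$$

A track $P$ is *normal* if $|P_0|\le2q$ and $P_j\in\Delta$ for all $j\ge1$.

**Lemma 7.** *Let $\beta=r/q$ be a base.*

*(a) Every $y\in q^{-n}\mathbb Z[\mathrm i]$ with $|y|\le1$ equals $P(\beta)$ for a normal track $P$ of degree at most $n$, called its expansion.*

*(b) If $U,V$ are normal and $U(\beta)=\beta^sV(\beta)$, then $U_{j+s}=V_j$ for all $j\ge1$.*

*(c) If $V$ is normal of degree at most $b$ and $V(\beta)=\beta^bx$, then $V_{b-j}=d_j(x)$ for $0\le j<b$.*

*Proof.* (a) For $j=n,\dots,1$, choose $P_j\in\Delta$ so that subtracting $P_j\beta^j$ leaves a remainder in $q^{-(j-1)}\mathbb Z[\mathrm i]$. This is possible because $r$ is invertible modulo $q$. The last remainder $P_0$ satisfies $|P_0|\le1+\sqrt2q\le2q$.

(b) Suppose $U-X^sV$ has degree greater than $s$. It vanishes at $\beta$, so its leading digit is divisible by $q$. But this digit is a non-zero difference of two elements of $\Delta$.

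(c) We have $x=\sum_{j\le b}V_{b-j}\beta^{-j}$, and the digits of $x$ are unique. ∎

A *colouring* is one of the two maps $x\mapsto\operatorname{Re}x\bmod G$ and $x\mapsto\operatorname{Im}x\bmod G$ on $\mathcal O$. We say that $x\in\mathcal O$ *displays* a word $w$ at *depth* $m$ if $d_j(x)=0$ for $j<m$ and the colours of $d_m(x),d_{m+1}(x),\dots$ begin with $w$. The next lemma is the core of the reduction.

**Lemma 8.** *Given $M$, a base $\beta=r/q$ and a colouring, one can construct a track system with tracks $U,V$ and markers $X^b,X^{b+s}$, $s\ge1$, such that the following hold.*

*(a) Suppose a solution satisfies $U(\beta)-\beta^sV(\beta)=zy$, where $\operatorname{val}(z)=\operatorname{val}(\beta^b)$, $y\in\mathbb D$ and $|y|\le4q+1$. Then $M$ halts.*

*(b) If $M$ halts, there are $s$, $m_0$ and a word $w$ over $\{0,\dots,g\}$ with this property. Let $x$ display $w$ at a depth $m\ge m_0$, and let $b\ge m+|w|$ satisfy $\beta^bx\in\mathbb D$ and $|\beta^bx|\le1$. Then there is a solution with these $b,s$ in which $V(\beta)=\beta^bx$ and $U(\beta)=\beta^{b+s}x$.*

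*Besides its regular condition, the system needs only one equation on values at $1$. If $|r|>1$, this equation can be replaced by tests on values at $\beta$.*

*Proof.* We add a marker $X^c$ with $c<b$ and impose three conditions.

1. $U$ and $V$ are normal and have degree at most $c$.
2. Read downwards from the highest position at which $U$ or $V$ is non-zero, the pairs of colours begin with a word of $R_M$ that ends at a position at least $1$.
3. $b-c\ge s+2$.

The first two conditions are regular. We enforce the third by constraints that, for each $s$, are satisfiable whenever $b-c$ equals a suitable number $\ell(s)$.

*Condition 3 by an equation.* Let $T$ have digit $1$ on $(c,b]$, digit $-1$ on $(b,b+s]$, and $0$ elsewhere. Require $T(1)=2$. Here $\ell(s)=s+2$.

*Condition 3 by tests.* Let $\tau=\log q/\log|r|>1$ and fix $J$ with $\tau^J\ge4$. Add markers at positions $c=c_J<\dots<c_0=b$. For $1\le j\le J$ add a track $Z^{(j)}$ supported on $[c_j,c_{j-1}]$. Its digits have modulus at most $2q$, and its digit at $c_{j-1}$ lies in $\Delta\setminus\{0\}$. With $\|x\|=|\operatorname{Re}x|+|\operatorname{Im}x|$, require

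$$2\,\|Z^{(j)}(\beta)\|\le\|\beta^{b+s}\|.\tag{3}$$

Put $\delta_j=b+s-c_j$. Then $Z^{(j)}(\beta)$ is a Gaussian integer times $\beta^{c_j}q^{\delta_{j-1}-\delta_j}$, and it is non-zero because its leading digit is not divisible by $q$. Test (3) implies $|Z^{(j)}(\beta)|\le|\beta|^{b+s}$. Hence $q^{\delta_{j-1}}\le|r|^{\delta_j}$, that is, $\delta_j\ge\tau\delta_{j-1}$. As $\delta_0=s$, we get $b-c=\delta_J-s\ge3s\ge s+2$.

To satisfy the tests for a given $s$, choose the $\delta_j$ successively with $|r|^{\delta_j}\ge4q^{\delta_{j-1}}$. Let $Z^{(j)}$ be $X^{c_j}$ times the expansion of $q^{\delta_{j-1}-\delta_j}$. Then $|Z^{(j)}(\beta)|\le\frac14|\beta|^{b+s}$, which implies (3). Here $\ell(s)=\delta_J-s$.

*Proof of (a).* Condition 1 gives $zy\in q^{-(c+s)}\mathbb Z[\mathrm i]$. With Condition 3,

$$\operatorname{val}(y)\ge(b-c-s)\operatorname{val}(q)\ge\operatorname{val}(q^2).$$

So $y/q^2\in\mathcal O\cap\mathbb D=\mathbb Z[\mathrm i]$. Since $|y|\le4q+1<q^2$, we have $y=0$. Lemma 7(b) now gives $V_j=U_{j+s}$ for all $j\ge1$. The word in Condition 2 therefore satisfies the hypothesis of Lemma 2(a), and $M$ halts.

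*Proof of (b).* Take $u,s$ from Lemma 2(b), and put $w=u0^s$ and $m_0=\ell(s)+s$. Given $x,m,b$, set $c=b-\ell(s)$. We have $\beta^bx\in q^{-b}\mathbb Z[\mathrm i]$; let $V$ be its expansion. By Lemma 7(c), $V$ has degree $b-m$, and its colours from there downwards begin with $u0^s$. Let $U$ be the expansion of $\beta^sV(\beta)$, which has degree at most $b-m+s\le c$. By Lemma 7(b), the pairs of colours from position $b-m+s$ downwards begin with $(u0^s,0^su)$. All three conditions hold. ∎

**Lemma 9.** *Let $\lambda,\mu\in\mathbb D$ be multiplicatively independent decaying eigenvalues of $A$. Then $\mathrm{ssmSAT}[\mathfrak S(A)]$ and $\mathrm{ssmSAT}[\mathfrak S_{\rm lin}(A\oplus1)]$ are undecidable.*

*Proof.* Given $M$, choose a power of $\lambda$ and a power of $\mu$ that are bases of equal valuation. Name them $\alpha=p/q$ and $\beta=r/q$ so that $|p|\le|r|$. By independence, $\gamma=\alpha/\beta$ is not a root of unity. Thus $p$ and $r$ are not both units of $\mathbb Z[\mathrm i]$, and $|r|>1$.

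Write $\gamma=1+2^\kappa\theta$ with $\theta\in\mathcal O\setminus2\mathcal O$. Since $\gamma\equiv1\pmod G$, we have $\kappa\ge3$. Choose a colouring under which $\theta$ has odd colour.

*Claim.* If $q^m\ge2^\kappa$, then for every word $w$ over $\{0,\dots,g\}$ there are infinitely many $a\in\mathbb N$ such that $\gamma^a-1$ displays $w$ at depth $m$.

Repeated squaring gives $\gamma^{2^t}=1+2^{\kappa+t}\theta_t$ with $\theta_t\equiv\theta\pmod2$. Start with $a=0$, for which all digits vanish, and treat $j=m,\dots,m+|w|-1$ in turn. Choose $t$ with $2^{\kappa+t}=q^j$. Adding $n2^t$ to $a$ changes $\gamma^a$ by $nq^j\theta_t\gamma^a$ modulo $q^{j+1}$. This preserves the digits below $j$ and changes digit $j$ by $n\theta_t\gamma^ar^j$ modulo $q$, hence by $n\theta_t$ modulo $G$. As $\theta_t$ has odd colour, some $n$ gives digit $j$ the desired colour. Finally, we may add to $a$ any multiple of the order of $\gamma$ modulo $q^{m+|w|}$. This proves the claim.

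Take either version of the system of Lemma 8. Add a separate group of tracks, evaluated at $\alpha$. It consists of a marker $X^a$ and a track $W$ supported on positions at least $a$, with digits of modulus at most $2q$. Add the equations

$$\alpha^a=\beta^b+V(\beta),\qquad W(\alpha)=\beta^{b+s}+U(\beta).\tag{4}$$

Consider a solution. Since $V$ has degree less than $b$, the first equation gives $\operatorname{val}(\alpha^a)=\operatorname{val}(\beta^b)$. The number $y=\alpha^{-a}W(\alpha)-\beta^s$ lies in $\mathbb D$ and satisfies $|y|\le4q+1$. By (4), $U(\beta)-\beta^sV(\beta)=\alpha^ay$. So $M$ halts by Lemma 8(a).

Conversely, let $M$ halt, and take $s,m_0,w$ from Lemma 8(b). By the claim, there are $m\ge m_0$ and $a\ge m+|w|$ such that $x=\gamma^a-1$ displays $w$ at depth $m$. Put $b=a$. Then $\beta^bx=\alpha^a-\beta^a$ lies in $\mathbb D$ and has modulus at most $1$. Lemma 8(b) yields tracks with $V(\beta)=\alpha^a-\beta^a$ and $U(\beta)=\beta^sV(\beta)$. Let $W$ be $X^a$ times the expansion of $\beta^s$ in base $\alpha$, which exists because both bases have denominator $q$. Then (4) holds.

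Lemma 5 completes both reductions. ∎

A repeated eigenvalue in a Jordan block has the same effect as a second rate.

**Lemma 10.** *Let $\lambda\in\mathbb D$ be a decaying eigenvalue of $A$ with a Jordan block of size at least two, and let some power of $\lambda$ be real. Then $\mathrm{ssmSAT}[\mathfrak S(A)]$ and $\mathrm{ssmSAT}[\mathfrak S_{\rm lin}(A\oplus1)]$ are undecidable.*

*Proof.* Given $M$, choose a power $\beta$ of $\lambda$ that is a base with $0<\beta\le1/(2g+8)$. Through its derivative, a marker $X^n$ now also provides the value $n\beta^n$. Note that $n\beta^n\le1$.

*Linear models.* Take the system of Lemma 8 with the equation at $1$, colouring by real parts. Add a track $W$ supported on positions at least $b$, with digits of modulus at most $2q$, and require

$$b\beta^b=V(\beta),\qquad(b+s)\beta^{b+s}=W(\beta)+U(\beta).$$

A solution satisfies $U(\beta)-\beta^sV(\beta)=\beta^b\big(s\beta^s-\beta^{-b}W(\beta)\big)$, so $M$ halts by Lemma 8(a).

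Conversely, let $M$ halt, and take $s,w$ and $m=m_0$ from Lemma 8(b). Choose a natural number $b\ge m+|w|$ congruent to $\sum_jw_j\beta^{-(m+j)}$ modulo $q^{m+|w|}$. Then $x=b$ displays $w$ at depth $m$. Lemma 8(b) provides $U$ and $V$, and we let $W$ be $X^b$ times the expansion of $s\beta^s$.

*Models without accumulators.* Use markers $X^n,X^{n+s}$ with $s\ge1$, and tracks $(U,V)$ that are supported below $n$ and carry a word of $R_M$. Require

$$|n\beta^n-U(\beta)|\le\beta^n,\qquad|(n+s)\beta^{n+s}-V(\beta)|\le2\beta^n.$$

These imply $|V(\beta)-\beta^sU(\beta)|\le4\beta^n$. By Lemma 3, $V$ agrees with $X^sU$ below $n$, so $M$ halts by Lemma 2(a).

Conversely, take $u,s$ from Lemma 2(b). Put $N=|u|+s$ and $n=\lfloor\beta^{-N}u(\beta)\rfloor\ge N$. Then $U=X^{n-N}u(X)$ and $V=X^sU$ pass both tests. ∎

We can now prove the main theorem.

**Theorem 11.** *Let $A$ be a dyadic gate that is not single-rate. Then $\mathrm{ssmSAT}[\mathfrak S(A)]$ and $\mathrm{ssmSAT}[\mathfrak S_{\rm lin}(A\oplus1)]$ are undecidable.*

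*Proof.* If the ratio of two decaying eigenvalues is not a root of unity, apply Lemma 6 or Lemma 9.

Otherwise all these ratios are roots of unity, including $\lambda/\bar\lambda$ for every decaying $\lambda$. Then there is $k$ such that all decaying eigenvalues have the same positive $k$-th power $\rho$. We may take $k$ divisible by $4$ and at least the dimension of $A$. The only elements of $\mathbb D$ of modulus $1$ are $\pm1$ and $\pm\mathrm i$. Their Jordan blocks are trivial because $A$ has bounded powers. If the blocks of all decaying eigenvalues were trivial too, $A^k$ would be diagonalisable with eigenvalues in $\{0,\rho,1\}$. This is excluded, so Lemma 10 applies. ∎

The next two theorems are proved in the Appendix. The first shows that, with accumulators and FNN output, the rates need not be dyadic.

**Theorem 12.** *For all rationals $\lambda,\mu$ with $0<|\lambda|<|\mu|<1$, the problem $\mathrm{ssmSAT}[\mathfrak S(\mathrm{diag}(\lambda,\mu,1))]$ is undecidable.*

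The second explains why the classification concerns a single layer.

**Theorem 13.** *For every rational $\lambda\in(0,1)$, ssmSAT is undecidable for two-layer SSM in which both gates are $\lambda$ times the identity.*

## 5 Decidable Cases

We now show that single-rate gates admit verification without any bound on input length or precision.

### 5.1 Upper Bounds

We use a theorem of Papadimitriou [18]. If $m$ linear equations in $n$ unknowns, with integer coefficients and constants of absolute value at most $a$, have a solution in $\mathbb N^n$, then they have one with entries at most $n(ma)^{2m+1}$.

**Theorem 14.** *Let $A$ be single-rate with rate $\rho$. Then $\mathrm{ssmSAT}[\mathfrak S_{\rm lin}(A\oplus1)]$ is in PSPACE. If $1/\rho\in\mathbb N$, then so is $\mathrm{ssmSAT}[\mathfrak S(A\oplus1)]$.*

*Proof.* By Savitch's theorem we may use nondeterminism. For a linear SSM, acceptance is a system of equations in the final state. For an SSM with FNN output, we guess the last letter and the set of active ReLU nodes. Acceptance then becomes a system of non-strict linear inequalities of polynomial size.

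Let $\hat A$ be the gate of the given SSM. For a constant $k$ and rational projections $\Pi_0,\Pi_1,\Pi_\rho$ we have

$$\hat A^{kj}=[j=0]\,\Pi_0+\Pi_1+\rho^j\,\Pi_\rho .$$

Treat $\mathbf h_0$ in (1) as the increment of an end marker at position $n$. Cut the word into blocks of length $k$, padding the last block and marking block $0$. There are polynomially many possible blocks, and the well-formed sequences of blocks are regular. After clearing denominators, each constraint has the form

$$P(\rho)+N=c\qquad\text{or}\qquad P(\rho)+N\ge c .$$

Here $c$ is an integer, $P_j$ is an integer determined by block $j$, and $N$ is a sum of integer weights of the blocks. All tails $T_j=\sum_{l\ge j}P_l\rho^{l-j}$ satisfy $|T_j|\le H$ for an exponentially bounded integer $H$.

For each constraint we guess an integer $t\in[-H,H]$. We replace an equation by $P(\rho)=t$ and $t+N=c$. We replace an inequality by $P(\rho)\ge t$ and $t+N\ge c$. This loses no solutions, since $N$ and $c$ are integers.

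The conditions on $P(\rho)$ can be checked by finite automata. Put $r_0=t$ and $r_{j+1}=(r_j-P_j)/\rho$, so that $P(\rho)-t=\rho^j(T_j-r_j)$. Write $\rho=p/q$ in lowest terms.

- If $P(\rho)=t$, then $r_j=T_j\in\mathbb Z[1/p]\cap\mathbb Z[1/q]=\mathbb Z$. The automaton stores $r_j$, rejects when it is not an integer in $[-H,H]$, and accepts when it ends at $0$.
- If $p=1$, then $r_j$ is always an integer. Once $|r_j|>H$, the sign of $P(\rho)-t$ is settled. Otherwise the final value of $r_j$ determines it.

The product of these automata has an exponential number $S$ of states, each of polynomial description length. We need an accepting run whose block counts satisfy polynomially many linear constraints.

If such a run exists, remove simple cycles from it, preserving the set of visited states, until its length is at most $S(S+1)$. Each removed cycle can be reinserted any number of times. The admissible multiplicities solve an integer program with polynomially many equations, exponentially bounded coefficients, and exponentially many unknowns: one for each count vector of a removed cycle, together with slack variables. By the bound above, there is a suitable run of exponential length. We guess it block by block, storing only the current state, the length and the counts. ∎

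The argument for equations also works for $\mathrm{diag}(\frac12,\frac13,1)$, because $P(\frac12)+Q(\frac13)\in\mathbb Z$ forces both summands to be integers. So the statement about linear models in Theorem 11 does not extend to all rational gates. Theorem 14 also shows that the dimension in Theorem 4 is optimal, since every contracting gate of dimension one is single-rate.

### 5.2 Lower Bounds

**Theorem 15.** *If $A$ has a decaying eigenvalue $\lambda\in\mathbb Q(\mathrm i)$, then $\mathrm{ssmSAT}[\mathfrak S_{\rm lin}(A)]$ is PSPACE-hard.*

*Proof.* From an instance of a PSPACE problem, construct a machine $M$ and a polynomially bounded $s$ such that $M$ uses at most $s-2$ cells and halts iff the instance is positive. Choose $\nu=\lambda^k$ with $|\nu|\le1/(2g+8)$ and $k=O(\log g)$. Require that $(U,V)$ carries a word of $R_M$ and that $V(\nu)=\nu^sU(\nu)$. The coefficient $\nu^s$ has polynomial size. By Lemma 3, the equation says $V=X^sU$. By Lemma 2, the system is solvable iff $M$ halts. Now apply Lemma 5. ∎

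Theorems 11, 14 and 15 together give the dichotomy.

**Corollary 16.** *Let $A$ be a dyadic gate with a decaying eigenvalue. Then $\mathrm{ssmSAT}[\mathfrak S_{\rm lin}(A\oplus1)]$ is PSPACE-complete if $A$ is single-rate, and undecidable otherwise.*

One entry of Table 1 remains. The *target discounted-sum problem* for $\nu$ asks whether a given rational lies in $C_\nu=\{\sum_{j\ge0}w_j\nu^j:w\in\{0,1\}^\omega\}$. Boker et al. [5] leave its decidability open for rational $\nu<\frac12$ with $1/\nu\notin\mathbb N$.

**Theorem 17.** *Let $\nu\in(0,\frac12)$ be a power of an eigenvalue of $A$ that lies in $\mathbb Q(\mathrm i)$. The target discounted-sum problem for $\nu$ is Turing reducible to $\mathrm{ssmSAT}[\mathfrak S(A)]$.*

*Proof.* The set $C_\nu$ is obtained from $[0,\frac1{1-\nu}]$ by removing the open intervals

$$\Big(P(\nu)+\frac{\nu^{n+1}}{1-\nu},\;P(\nu)+\nu^n\Big),$$

where $n\ge0$ and $P$ has digits in $\{0,1\}$ and is supported below $n$. Their endpoints belong to $C_\nu$. Let $t\in[0,\frac1{1-\nu}]$. Using track systems in $P$ and $X^n$, we first ask whether $t$ is such an endpoint. If it is not, then $t\notin C_\nu$ iff $t$ lies in the closure of one of the intervals. This is a track system with two tests. ∎

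## 6 Outlook

Time-invariant SSM use several decay rates in order to model several time scales. We have shown that this feature alone rules out complete verification under exact arithmetic, even for one layer with bounded states. It follows that no computable function of the model size bounds the length of a shortest counterexample. A complete procedure for these classes needs a further assumption, such as the bounded context length or fixed-width arithmetic of [2], or a promised margin in the output.

Three kinds of one-layer models are not classified here. The first has FNN output and a single rate whose inverse is not an integer. By Theorem 17, an algorithm for it would also settle an open case of the target discounted-sum problem. The second has independent rates and no accumulators, where either the output is linear or the gate is a non-dyadic one such as $\mathrm{diag}(\frac12,\frac13)$. Here our reductions lack a way to compare the lengths of two intervals. The third has more general eigenvalues, for which algebraic conjugates and further primes have to be taken into account.

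## A Missing proofs from Section 4

Both proofs use expansions in a rational base, as in [1]. For integers $0<p<q$, every $N\in\mathbb N$ is a finite sum

$$N=\sum_j d_j\,(q/p)^j,\qquad d_j\in\{0,\dots,q-1\}.\tag{5}$$

To see this, take $d_0=N\bmod q$ and continue with $p(N-d_0)/q$, which is smaller than $N$ if $N>0$.

*Proof of Theorem 12.* By Lemma 6 we may assume that $\lambda,\mu$ are multiplicatively independent. Given $M$, choose an even $k$ such that $\alpha=\lambda^k=p/q$ and $\beta=\mu^k=p'/q'$ are at most $1/(2g+8)$. Fix $K$ with $\beta^K<1/(8qq')$.

The system has markers at positions $a\le a+m$ and $b<b+s<b+s+L<n$. The length of an interval is the value at $1$ of a track, so we can require $L=K(m+s+1)$. Tracks $W,Y$ have digits in $\{0,\dots,q-1\}$ and are supported on $[a,a+m]$. Tracks $(U,V)$ carry a word of $R_M$ and are supported on $[b+s+L,n)$. The tests are

$$|W(\alpha)-\beta^b-U(\beta)|\le\beta^n,\qquad|Y(\alpha)-\beta^{b+s}-V(\beta)|\le\beta^n.\tag{6}$$

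Consider a solution. Both $U(\beta)+\beta^n$ and $V(\beta)+\beta^n$ are at most $(2g+1)\beta^{b+s+L}\le\beta^{b+L}$. Hence $z=Y(\alpha)-\beta^sW(\alpha)$ satisfies $|z|\le2\beta^{b+L}$, and $\beta^b\le2W(\alpha)\le4q\alpha^a$. Therefore

$$|z|\,\alpha^{-a}\le8q\beta^L<q^{-m}q'^{-s}.$$

But $z\alpha^{-a}$ is an integer multiple of $q^{-m}q'^{-s}$, so $z=0$. Now (6) gives $|V(\beta)-\beta^sU(\beta)|\le2\beta^n$. By Lemmas 3 and 2(a), $M$ halts.

Conversely, let $M$ halt, and take $u,s$ from Lemma 2(b). By (5) there is $m$ such that, for every $a$, we can choose $W,Y$ with $W(\alpha)=q'^s\alpha^{a+m}$ and $Y(\alpha)=p'^s\alpha^{a+m}$. This fixes $L$. Put $N=2s+L+|u|$. By Kronecker's theorem [12], the numbers $\alpha^a\beta^{-b}$ with $a,b\in\mathbb N$ are dense in $(0,\infty)$. Choose $a,b$ with

$$\big|q'^s\alpha^{a+m}\beta^{-b}-1-\beta^{s+L}u(\beta)\big|\le\beta^N.$$

Set $n=b+N$, $U=X^{b+s+L}u(X)$ and $V=X^sU$. The first test in (6) holds by the choice of $a,b$. The second follows by multiplying the first by $\beta^s$. Lemma 5 completes the reduction. ∎

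*Proof of Theorem 13.* It is undecidable whether a system of equations of the forms $x_j=1$, $x_j+x_k=x_l$ and $x_jx_k=x_l$ has a solution $(x_1,\dots,x_m)\in\mathbb N^m$ [14]. Let $\lambda=p/q$. In this proof we number letters $w_1,\dots,w_n$ in the order in which they are read.

The input has a first phase of digit tuples in $\{0,\dots,q-1\}^m$, followed by a second phase of letters in $\{1,\dots,m\}$. We enforce this format in the first layer as in Lemma 5. Let $x_j$ be the number of occurrences of the letter $j$.

The first layer also computes $y^0_t=\lambda^t$ and, for $1\le j\le m$,

$$y^j_0=0,\qquad y^j_t=\lambda y^j_{t-1}+\lambda d^j_t .$$

Here $d^j_t$ is digit $j$ of $w_t$ in the first phase and $0$ in the second. From the end of the first phase onwards, $y^j_t=\lambda^tY_j$, where $Y_0=1$ and $Y_j=\sum_td^j_t\lambda^{1-t}$.

All $y^j_t$ lie in a fixed interval $[0,H]$. The FNN of the first layer can therefore compute

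$$y^j_t\,[w_t=k]=\mathit{relu}\big(y^j_t-H(1-[w_t=k])\big)$$

for $0\le j\le m$ and $1\le k\le m$. It also passes on the whole first-layer state. The second layer uses these products as increments, so its final state has the coordinates

$$z^{jk}=\sum_t\lambda^{n-t}\,y^j_t\,[w_t=k]=\lambda^nY_jx_k.$$

The output checks $y^k_n=z^{0k}$ for all $k\ge1$, which says $Y_k=x_k$. It checks the three kinds of equations as $y^j_n=y^0_n$, as $y^j_n+y^k_n=y^l_n$ and as $z^{jk}=y^l_n$. An accepted word thus yields a solution. Conversely, by (5) every solution is represented by an accepted word. ∎
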